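# When Is It Worth Estimating a Reward Function? An Answer for Garnet Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On random Garnet problems, Piot, Geist and Pietquin observed that Inverse Reinforcement Learning (IRL) beats classification when the reward is sparse, that it then resists perturbations of the dynamics better than any fixed policy, and that these gains disappear for a dense reward. They left the explanation open. We give one, for any fixed branching factor. With $n$ states of which about $k$ are rewarded, a polynomial-time algorithm recovers most rewarded states from $k\,\mathrm{polylog}(n)$ actions of a deterministic optimal expert, and earns a constant fraction of the expert's value. This sample size is optimal up to logarithms, whereas classification needs $n/\mathrm{polylog}(n)$ actions. After a random perturbation of the dynamics, however mild, the estimated reward keeps its guarantee, while every fixed policy keeps only a vanishing fraction of the optimal value. For dense Gaussian rewards, neither separation holds.

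## 1 Introduction

An apprentice who watches an expert in a Markov Decision Process (MDP) can learn a policy, which is Apprenticeship Learning (AL) [1], for instance by classification. It can also learn a reward and then optimize it, which is IRL [9]. Piot, Geist and Pietquin [10] asked when this detour is useful. Their bounds favored classification, but their experiments on Garnet problems [3] favored IRL for the less informative rewards, especially under perturbed dynamics. They suggested that such rewards increase the role of the optimization horizon, and noted that a proof was missing.

Later work does not supply this proof. In the worst case, tabular imitation needs a number of demonstrations linear in the number of states, whether or not the dynamics is known [11]. Small classes of policies or rewards give fast rates [5,6,14], but these bounds are additive, and so they say little when the expert's own value is small. Results on reward identification and transfer [4,12,13,15] assume an entropy-regularized expert and, for the most part, several environments. For one deterministic expert in one environment, IRL is ill-posed in general [9].

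First, we show that under a sparse reward the expert's value is an explicit power of the reward density. Then, we give an IRL algorithm which locates the rewarded states, although almost none of them appear in the demonstrations. The expert's choices are governed by distant rewards, so one choice is a pooled test on many states. We prove that no algorithm can use many fewer demonstrations, that classification may need exponentially more, and that the gap closes for dense rewards. Finally, we show that the estimated reward survives perturbations which no fixed policy survives.

## 2 Background and Notations

### 2.1 General Notations

There are $n$ states and $A\ge2$ actions. The branching factor is $B\ge2$ and the discount factor is $\gamma\in(1/A,1)$. The parameters $A,B,\gamma$ are fixed and $n\to\infty$. We write $H=1/(1-\gamma)$ and $L=\log n$. The indicator of a set $T$ is $\chi_T$, and $\|f\|_q^q=\sum_s|f(s)|^q$. The positive constants $c,C$ may change from line to line. They never depend on $n$, on the number of rewarded states or on the sample size. "With high probability" (w.h.p.) means with probability tending to one.

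### 2.2 The Garnet Framework

Each state-action couple independently receives a *row*. A row consists of $B$ distinct uniformly chosen successors and of an independent probability vector $p$, uniform on the simplex. This defines the dynamics $P$, and a directed graph with $AB$ edges leaving each state.

Policies are stationary and Markovian. The performance $J_P(\pi,\mathcal R)$ is the expected discounted return of $\pi$ from a uniform initial state, and $J_P^*(\mathcal R)=\max_\pi J_P(\pi,\mathcal R)$.

A *perturbation* $\tilde P$ keeps the successors and replaces each $p$ by a vector $\tilde p$, also uniform on the simplex. The couples $(p,\tilde p)$ are i.i.d. with a fixed law, and independent of the successors, the reward and the sampling of the data. The perturbation is *genuine* if $\tilde p$ is not almost surely a function of $p$. An example is to redraw each $p$ with a fixed positive probability. The case $\tilde P=P$ is allowed but is not genuine.

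The *weight* of an edge of probability $p_j$ is $\gamma p_j$. The weight of a path is the product of those of its edges. The *basin* $\mathrm{Bas}(y,w)$ is the set of states having a path of weight at least $w$ to $y$, and it includes $y$. Basins have size of order $w^{-\theta}$, where $\theta$ is the solution of
$$A\sum_{j=1}^B\mathbb E[(\gamma p_j)^\theta]=1,\qquad\text{that is,}\qquad A\gamma^\theta\,\frac{B!\,\Gamma(\theta+1)}{\Gamma(\theta+B)}=1 .$$
As $A\gamma>1$, we have $\theta>1$.

### 2.3 Rewards and Expert

The reward is independent of the dynamics. A *dense* reward has i.i.d. standard normal values, either one per state-action couple or one per state.

For a *sparse* reward, each state independently belongs to the set $G$ of *goals* with probability $\rho=k/n$. We assume
$$L^\kappa\le k\le n/L^\kappa$$
for a large enough constant $\kappa$. The reward vanishes outside $G$. The vectors $\mathcal R(g,\cdot)\in[0,1]^A$, $g\in G$, are i.i.d. Their law is fixed, is invariant under permutations of the actions, and satisfies $\Pr(\max_a\mathcal R(g,a)\le t)\le t$. Let $\mu=\mathbb E[\mathcal R(g,a)]$. Two examples are $\mathcal R=\chi_G$, for which $\mu=1$, and a uniform reward in $[0,1]$ on one random action of each goal, which models the sparse experiment of [10].

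The expert $\pi_E$ is optimal for $(P,\mathcal R)$. It breaks ties by an independent uniform priority order at each state.

## 3 Theoretical Study

The reward is sparse except in Sec. 3.4. All proofs are in the appendices.

### 3.1 The Value of the Expert

**Theorem 1.** *We have $c\rho^{1/\theta}\le\mathbb E J^*_P(\mathcal R)\le C\rho^{1/\theta}$.*

The random policy earns $H\mu\rho$ on average, which is much less. Since both values tend to zero, we judge an apprentice by the fraction of the optimal value that it earns, in line with the relative criterion of [10].

### 3.2 An IRL Algorithm and Its Performance Bound

The apprentice knows $P$ and $k$. It observes $\pi_E$ on a uniformly chosen set $D$ of $N$ states. An expert rarely rejects an action that leads into the basin of a goal, so the algorithm looks for basins which rejected actions avoid. This idea comes from threshold decoders in noisy group testing [2].

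For constants $a_1<a_2$ and $\alpha$, fixed in Appendix B, let
$$\delta=L^{-\alpha},\qquad x=(\rho/\delta)^{1/\theta},\qquad w_i=xL^{a_i+8}\quad(i=1,2).$$
Let $\mathrm{Bas}^\circ$ denote basins computed after deleting all edges that leave $D$.

1. A state $y$ is *usable* if $|\mathrm{Bas}^\circ(y,w_i)|\ge w_i^{-\theta}/L$ for $i=1,2$. A state is *visible* if it has two usable predecessors, and so does each of its successors. Let Vis be the set of visible states.
2. For $s\in D$, take the first action different from $\pi_E(s)$, and let $z(s)$ be its most probable successor.
3. A usable state $y$ *passes test $i$* if
$$|\{s\in D:z(s)\in\mathrm{Bas}^\circ(y,w_i)\}|\le\frac{N\delta}{8nL^2}\,|\mathrm{Bas}^\circ(y,w_i)|.$$
A state is *$i$-marked* if two of its predecessors pass test $i$.
4. Output the reward $\chi_{\hat G}$, where $\hat G$ is the set of visible 1-marked states with no 2-marked successor.

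Basins are shortest-path computations, so this takes polynomial time and solves no MDP. The set Vis does not depend on the reward.

Let $\sigma>0$ solve $\sigma=1-e^{-AB\sigma}$, and let $\nu=\sigma^{AB+1}(1-AB(1-\sigma))>0$. When $AB\ge10$, as in all the experiments of [10], $\nu>0.999$.

**Theorem 2.** *Fix $b>5\theta+1$. There are constants $a_1,a_2,\alpha,\beta$ such that the following holds for $N=\lceil kL^\beta\rceil$ and $\kappa$ large enough.*

*(a) The ratio $|\mathrm{Vis}|/n$ tends to $\nu$ in probability, and w.h.p. $\hat G$ and $G\cap\mathrm{Vis}$ differ in at most $k/L^b$ states.*

*(b) Let $\tilde P$ be any perturbation, possibly $P$ itself, and let $\hat\pi$ be optimal for $(\tilde P,\chi_{\hat G})$, with a fixed rule for ties. Then w.h.p.*
$$J_{\tilde P}(\hat\pi,\mathcal R)\ge\mu\,J^*_{\tilde P}(\chi_{G\cap\mathrm{Vis}})-o(\rho^{1/\theta}).$$
*Moreover, $\mathbb EJ_{\tilde P}(\hat\pi,\mathcal R)\ge c\,\mathbb EJ^*_{\tilde P}(\mathcal R)$.*

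Only a fraction of about $N/n=o(1)$ of the goals belong to $D$. Some restriction such as visibility is unavoidable, since a goal without predecessors affects the value of no other state.

### 3.3 Classification Versus IRL

A *classification algorithm* is any rule which maps $N$ demonstrated couples $(s,\pi_E(s))$ to a policy, with no other access to the MDP. The couples may come from uniformly sampled states, or from expert trajectories with uniform initial states.

**Theorem 3.** *(a) Suppose that an algorithm knows $P$, queries $\pi_E$ adaptively at $N\ge1$ states and outputs $\pi$. Then*
$$\mathbb EJ_P(\pi,\mathcal R)\le C\rho+CL^6\rho^{1/\theta}(N/k)^{1/\theta}.$$
*(b) The output $\pi_C$ of any classification algorithm satisfies*
$$\mathbb EJ_P(\pi_C,\mathcal R)\le CL^{10}\left(\rho+\rho^{1/\theta}(N/n)^{1-1/\theta}\right).$$

Up to logarithms, a constant fraction of the expert's value therefore costs $k$ demonstrations with IRL and $n$ with classification. For $k=L^\kappa$ the separation is exponential.

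Th. 2 can be compared with the best general bounds. For $\mathcal R=\chi_G$, applying [5] to the class of optimal policies of sparse rewards gives an additive loss of order $kL/N$. The reward-class bounds of [6,14] have the same form in their settings. By Th. 1, such a bound is informative only when $N$ exceeds $k(n/k)^{1/\theta}$. Th. 2 removes the polynomial factor $(n/k)^{1/\theta}$. It also provides an efficient algorithm, identifies the goals and applies to other dynamics.

### 3.4 Dense Rewards

**Theorem 4.** *Let $\mathcal R$ be dense.*

*(a) We have $\mathbb EJ_P^*(\mathcal R)\le C$. Moreover, one policy $\pi$, which depends only on the graph and on $\mathcal R$, has $\mathbb EJ_{\tilde P}(\pi,\mathcal R)\ge c$ for every perturbation.*

*(b) Any algorithm as in Th. 3(a) with $N=o(n)$ has $\mathbb EJ_P(\pi,\mathcal R)\le o(1)$.*

A classifier which sees all $n$ states copies the expert. So for dense rewards, estimating the reward cannot improve the order of the sample size.

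## 4 Dynamics Perturbations

Let the reward be sparse again. An AL algorithm chooses its policy before the perturbation. We bound every such policy, even one computed from the true reward. Let $\bar p=\mathbb E[\tilde p\,|\,p]$, and let $\bar\theta>1$ solve $A\sum_j\mathbb E[(\gamma\bar p_j)^{\bar\theta}]=1$.

**Theorem 5.** *If the perturbation is genuine, then $\bar\theta<\theta$. Any policy $\pi$ chosen from $P$, $\mathcal R$ and independent randomness satisfies*
$$\frac{\mathbb EJ_{\tilde P}(\pi,\mathcal R)}{\mathbb EJ^*_{\tilde P}(\mathcal R)}\le C\rho^{1/\bar\theta-1/\theta}\longrightarrow0 .$$

By Th. 2(b), the same ratio stays above a constant for IRL. For example, take $A=5$, $B=2$, $\gamma=0.99$ and redraw all probabilities. Then $\theta\approx8.2$, $\bar\theta\approx3.3$ and the bound is $C\rho^{0.18}$.

This supports the interpretation proposed in [10]. Under a sparse reward, a typical state is at distance of order $\log(1/\rho)$ from the goals, and a loss at each step compounds into a power of $\rho$. Under a dense reward, one step of lookahead already earns a constant fraction of the optimum, as the proof of Th. 4(a) shows.

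## 5 Conclusion and Perspectives

On large Garnet problems, estimating a sparse reward reduces the number of demonstrations from about $n$ to about $k$, and gives a stability that no fixed policy has. For dense rewards, neither gain changes the order of magnitude.

The results are asymptotic and the logarithmic factors are large, so they do not predict the curves of [10] at $n\le100$. They also do not distinguish the two dense models: the advantage of IRL observed in [10] for state-only normal rewards is finer than the scale of Th. 4. Finally, Th. 2 uses the dynamics and uniformly sampled states. It remains open for a single trajectory, and for the particular algorithms tested in [10].

## Appendix A: Proof of Th. 1

The lower bound is proved at the end of Appendix B. For the upper bound we allow general edge weights $\omega_e\in[0,\gamma]$ on the Garnet graph. The weight vectors of the states are i.i.d. and independent of the successors. For some $q\ge1$, the edges leaving a state satisfy $\sum_e\mathbb E\omega_e^q\le1$.

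Let $U_T(s)$ be the largest weight of a path from $s$ to $T$, and let $\mathrm{Bas}(T,w)=\{U_T\ge w\}$. Let $\mathrm{Mer}(T,w)$ be the set of *merges*: states with two edges into $\mathrm{Bas}(T,w)$, and states of $T$ with at least one such edge. Put $\ell(m)=\log(en/m)$. Sums over $v$ run through $1,\frac12,\frac14,\dots$

**Lemma 1.** *For fixed $T$, $w\in(0,1]$ and $t\ge0$, $\Pr\big(|\mathrm{Bas}(T,w)|>C(|T|+t)w^{-q}\big)\le e^{-t}$.*

*Proof.* Let $\lambda=(\gamma w)^q/(12H^2)$, and write $(1+\lambda)^{|\mathrm{Bas}|}=\sum_{X\subset\mathrm{Bas}}\lambda^{|X|}$. Each such $X$ is spanned by a forest of heaviest paths directed towards $T$. Its non-root leaves are in $X$, and its paths have weight at least $w$. The edges of a forest leave distinct states, so they are independent, and each has a prescribed head with probability $1/n$.

Sum over the marked forests, dropping the requirement that subtrees be disjoint. At a vertex, the mark contributes a factor $1+\lambda$, and each of the $nAB$ edges of the graph is either omitted or attached with a subtree. This gives $\mathbb E(1+\lambda)^{|\mathrm{Bas}|}\le(1+F(1/w))^{|T|}$, where $F(z)=0$ for $z<1$ and
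$$1+F(z)=(1+\lambda)\exp\Big(\sum_e\mathbb EF(z\omega_e)\Big)\quad\text{for }z\ge1 .$$
The sum is over the edges leaving one state.

Let $\eta_j=\sup\{F(z)z^{-q}:z<\gamma^{-j},\,z\le1/w\}$, so $\eta_0=0$. For $\gamma^{-j}\le z<\gamma^{-j-1}$ with $z\le 1/w$, the exponent above is some $I\le\eta_jz^q$. If $I\le1$, then $F(z)\le3\lambda+I+I^2$, whence
$$\eta_{j+1}\le\eta_j+3\lambda\gamma^{jq}+\eta_j^2\gamma^{-(j+1)q}.$$
Summing the two geometric series over $\gamma^{-j}\le1/w$ shows by induction that $\eta_j\le6H\lambda$ and $I\le1$. So $F(1/w)\le1$, and Markov's inequality concludes. ∎

An *exploration from $T$* processes states one at a time, beginning with $T$, and reveals all edges entering each processed state. It may choose the next state using the weights and what it has revealed.

**Lemma 2.** *Fix an exploration from $T$. With probability at least $1-n2^{-t}$, for all $j\ge|T|$, at most $t+6(AB)^2j^2/n$ states have two edges into the first $j$ processed states, or belong to $T$ and have one.*

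*Proof.* Given the past, the law of the unrevealed heads is invariant under permutations of the unprocessed states. So the sequence of revealed edge sets has the same law as under a fixed order. Under a fixed order, the count is a sum of independent indicators with mean at most $(AB)^2j^2/n$. Apply Chernoff's bound. ∎

Processing states by decreasing $U_T$, as in Dijkstra's algorithm, is an exploration, and basins are its initial segments. There are at most $e^{m\ell(m)}$ sets of size $m$, and $G$ is independent of the graph. In Lemma 1 it suffices to consider dyadic levels above $1/n$. Union bounds therefore give the following, with probability $1-O(1/n)$, for all $v\in(0,1]$ and all $T$ (nonempty in (1)):
$$|\mathrm{Bas}(T,v)|\le C|T|\ell(|T|)v^{-q},\qquad|\mathrm{Mer}(T,v)|\le C\Big(|T|\ell(|T|)+\frac{|\mathrm{Bas}(T,v)|^2}{n}\Big),\tag{1}$$
$$|\mathrm{Bas}(G,v)|\le Ckv^{-q},\qquad|\mathrm{Mer}(G\cup T,v)|\le C\Big((|T|+1)L+\frac{|\mathrm{Bas}(G\cup T,v)|^2}{n}\Big).\tag{2}$$
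Taking $\omega_e=1/(AB)$ and $q=1$ in (1) also shows that
$$\text{at most }CL(AB)^h\text{ states reach any given state within }h\text{ steps.}\tag{3}$$

Now suppose that the edges leaving each state are partitioned into groups of total weight $\gamma$. Let $Mf(s)$ be the maximum over the groups of $\sum_e\omega_ef(\mathrm{head}\,e)$. Let $V[f]$ be the solution of $V=f+MV$. The map $f\mapsto V[f]$ is monotone, subadditive and positively homogeneous. We use three cases:

- weights $\gamma p$, grouped by rows, with $q=\theta$ (optimal control in $P$ or $\tilde P$);
- weights $\gamma\bar p$, grouped by rows, with $q=\bar\theta$;
- weights $\gamma p/A$, in a single group, with $q=1$ (the random policy).

**Lemma 3.** *For all $T$ and $w>0$,*
$$V[\chi_T]\le HU_T+H^2w+2H\sum_{v>w/2}v\,V[\chi_{\mathrm{Mer}(T,v)\setminus T}].$$

*Proof.* Let $Y=HU_T+H^2w$. Let $U'(s)$ be the second largest value of $U_T(\mathrm{head}\,e)$ among the edges leaving $s$. On $T$ we have $1+MY\le1+\gamma H+\gamma H^2w\le Y$. Outside $T$ we have $MU_T\le U_T+U'$, so $MY\le Y+H(U'-w)$.

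Hence $\chi_T+MY\le Y+f$ with $f=2H\sum_{v>w/2}v\chi_{\mathrm{Mer}(T,v)\setminus T}$. It follows that $\chi_T+M(Y+V[f])\le Y+V[f]$. Iterating this inequality gives $V[\chi_T]\le Y+V[f]$. ∎

The next lemma says that no policy can concentrate much on any small set.

**Lemma 4.** *With probability $1-O(1/n)$, every nonempty $T$ satisfies $\|V[\chi_T]\|_q\le C|T|^{1/q}\ell(|T|)^5$.*

*Proof.* Let $K$ be the smallest constant for which the inequality holds for all $T$. Fix $T$, and put $m=|T|$ and $\ell=\ell(m)$. If $n/m$ is bounded, use $V[\chi_T]\le H$. So assume that $n/m$ exceeds a large constant.

Start from $T'=T$. As long as some state outside $T'$ has two edges into $\mathrm{Bas}(T',\ell^{-3})$, add the first such state to $T'$. This is an exploration from $T$, whose processed set is the current basin. By Lemma 2 and a union bound over $T$, the number $i$ of additions and the size $j$ of the basin always satisfy $i\le C_1(m\ell+j^2/n)$. By (1), $j\le C(m+i)\ell^{1+3q}$. If $i$ reached $\lceil3C_1m\ell\rceil$, then $j^2/n\le m$, which is a contradiction. So the procedure stops with $|T'|\le Cm\ell$.

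Apply Lemma 3 to $T'$ with $w=\ell^5(m/n)^{1/q}$. Summing (1) over the $O(\ell)$ levels $v>w/2$ gives $\|U_{T'}\|_q^q\le nw^q+Cm\ell^3$. So the first two terms have norm at most $Cm^{1/q}\ell^5$.

The sets in the third term are empty for $v\ge\ell^{-3}$. The others have size at most $m_v=C(m\ell^2+m^2\ell^4v^{-2q}/n)$. Enlarging them if necessary to size $m$, we bound the norm of this term by
$$CK\ell^5\sum_{w/2<v<\ell^{-3}}v\,m_v^{1/q}\le CK\ell^5m^{1/q}\big(\ell^{2/q-3}+\ell^{4/q-5}\big)\le\tfrac12K\ell^5m^{1/q}.$$
Since $V[\chi_T]\le V[\chi_{T'}]$, we obtain $K\le C+K/2$. ∎

**Upper bound of Th. 1.** Let $q>1$, and apply Lemma 3 to $G$ with $w=\tau:=\rho^{1/q}$. By (2), the average of $U_G$ over the states is at most $\tau+C\sum_{v>\tau/2}v(\tau/v)^q\le C\tau$.

By (2) again, $\mathrm{Mer}(G,v)$ splits into two sets of sizes at most $CL$ and $Cn(\tau/v)^{2q}$. By Lemma 4 and Hölder's inequality, the average of $V[\chi_T]$ is at most $C(|T|/n)^{1/q}\ell(|T|)^5$, which is at most $C(|T|/n)^{3/(4q)}$. So the last term of Lemma 3 has average at most
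$$C\sum_{v>\tau/2}v\big(L^6n^{-1/q}+(\tau/v)^{3/2}\big)\le C\tau .$$
Thus, with probability $1-O(1/n)$,
$$\tfrac1n\textstyle\sum_sV[\chi_G](s)\le C\rho^{1/q}.\tag{4}$$
As $\mathcal R\le\chi_G$ and values are at most $H$, the case $q=\theta$ gives the upper bound. ∎

## Appendix B: Proof of Th. 2

Let $V$ be the expert's value function. The constants are chosen in the order $a_1,a_2,\alpha,\beta,\kappa$, each large enough given the previous ones. In particular $N\le n/L^2$.

### B.1 Large Basins and Visible States

Consider the Galton–Watson tree with Poisson($AB$) offspring and i.i.d. edge weights distributed as $\gamma p_1$. It survives with probability $\sigma$. Let $Z(w)$ count its vertices whose path to the root has weight at least $w$. With edge lengths $-\log(\gamma p_1)$, this is a non-lattice general branching process with Malthusian parameter $\theta$ and finite offspring variance. By Nerman's theorem [8], $w^\theta Z(w)$ converges in probability as $w\to0$ to a limit $W$, which is positive almost surely on survival.

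**Lemma 5.** *Let $w\to0$ with $w^{-\theta}\le n/L^4$.*

*(a) For each state $y$ and each $\epsilon>0$, $\liminf\Pr(|\mathrm{Bas}^\circ(y,w)|\ge\epsilon w^{-\theta})\ge\Pr(W>\epsilon)$.*

*(b) The overlap $O_w=\sum_{g\ne g'\in G}|\mathrm{Bas}(g,w)\cap\mathrm{Bas}(g',w)|$ satisfies $\mathbb EO_w\le Cn(\rho w^{-\theta})^2$.*

*Proof.* Let $\Pi_t$ be a product of $t$ independent edge weights. Let $\hat{\mathbb E}$ be the expectation when the law of each factor is tilted by the density $AB(\gamma p_1)^\theta$. Each factor is at most $\gamma$, so
$$\mathbb EZ(w)=\sum_t(AB)^t\Pr(\Pi_t\ge w)=\hat{\mathbb E}\sum_t\Pi_t^{-\theta}\chi_{\{\Pi_t\ge w\}}\le Hw^{-\theta}.\tag{5}$$

(a) Grow a tree backwards from $y$, processing only vertices of weight at least $w$. Call a state discovered if it is $y$ or has an edge into a processed state. The children of a vertex are the previously undiscovered states outside $D$ with exactly one edge into it. Stop if $n/L^2$ states are discovered. In that case, (3) shows that at least $w^{-\theta}$ states have been processed, and the basin is large enough.

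Until then, the number of children dominates a binomial variable which is within $O(1/n)$ in total variation of a Poisson variable of mean $AB(1-O(L^{-2}))$. The weights of the new edges are fresh. So with probability $1-o(1)$, the tree contains a copy of the Galton–Watson tree, cut at weight $w$, in which each edge is deleted with probability $O(L^{-2})$. The depth is $O(L)$. By (5), the deletions remove $O(w^{-\theta}/L)$ vertices on average, which proves (a).

(b) Let $f(s)=|\{y:s\in\mathrm{Bas}(y,w)\}|$. It suffices to show that $\mathbb Ef(s)^2\le Cw^{-2\theta}$. In a tree of heaviest paths from $s$, the paths to two targets form a trunk followed by two possibly empty branches. Apart from the first edges of the two branches, all these edges leave distinct states. Bound the weights of those first edges by one. By (5), a trunk of weight $\Pi\ge w$ then has on average at most $C(\Pi/w)^{2\theta}$ pairs of branches. Finally, $\sum_t(AB)^t\mathbb E\Pi_t^{2\theta}\le\sum_t\gamma^{\theta t}\le H$. ∎

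Call a state *$t$-live* if a walk of length $t$ ends at it. We use the standard local convergence of the graph. For a fixed radius, the sizes of the neighborhoods have bounded second moments. Their empirical law converges in probability to that of a tree in which each vertex has $AB$ outgoing edges and Poisson($AB$) new incoming edges. Hence the fraction of $t$-live states tends to some $\sigma_t$, and $\sigma_t\downarrow\sigma$.

The basin of a state which is not $t$-live lies in its neighborhood of radius $t$. So only $o(n)$ such states are usable. Together with Lemma 5(a), this shows that usable and $t$-live states differ in at most $(2(\sigma_t-\sigma)+o(1))n$ states on average.

Visibility depends only on the usable states within distance two. By the Cauchy–Schwarz inequality, we may therefore replace "usable" by "$t$-live" and let $t\to\infty$. In the limit, a state has two live predecessors with probability $1-(1+AB\sigma)(1-\sigma)$. It is then live itself, and each of its $AB$ successors has another live predecessor with probability $\sigma$. The product is $\nu$, so $|\mathrm{Vis}|/n\to\nu$ in probability.

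The same comparison with $t$-live states gives two more facts.

- **(F1)** The fraction of states $y$ with $|\mathrm{Bas}(y,2x)|\ge(2x)^{-\theta}/L$ tends to $\sigma$ in probability.
- **(F2)** There is $\epsilon>0$ with the following property. For any $w$ as in Lemma 5 and large $n$, a given state is, with probability at least $\nu/2$, visible and has a $w$-basin in $\tilde P$ of size at least $\epsilon w^{-\theta}$.

For (F2), note that $\tilde P$ is a Garnet with the same $t$-live states as $P$.

### B.2 The Test

Let $E=\{V>x\}$, and note that $kx^{-\theta}=n\delta$. By Lemma 4 and Markov's inequality, w.h.p.
$$|E|\le Cn\delta L^{5\theta}=o(n),\qquad|\{V\ge\gamma xL^8/B\}|\le Cn\delta/L^3 .$$
Conversely, by (F1), w.h.p. at least $ck$ goals have a reward above $1/2$ and a $2x$-basin of size at least $(2x)^{-\theta}/L$. These basins lie in $E$. By Lemma 5(b), w.h.p. $O_{2x}\le Ln\delta^2$. Thus $|E|\ge cn\delta/L$.

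The set $D$ is independent of $V$, and $|G|=o(n\delta/L)$. So w.h.p.
$$|D\cap E\setminus G|\ge N\delta/L^2,\qquad|D\cap\{V\ge\gamma xL^8/B\}|\le CN\delta/L^3.\tag{6}$$

**Lemma 6.** *W.h.p. the following holds for every usable $y$ and $i=1,2$. If $V(y)\ge L^{-a_i}$, then $y$ passes test $i$. If at most half of $\mathrm{Bas}^\circ(y,w_i)$ lies in $E$, then $y$ fails test $i$.*

*Proof.* Fix the reward and the priorities. For a deterministic policy $\pi$, the event $\pi_E=\pi$ is the intersection, over $s$ and $a\ne\pi(s)$, of the events
$$\mathcal R(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s')\le V^\pi(s),$$
with strict inequality when $a$ has priority over $\pi(s)$. The value function $V^\pi$ depends only on the rows chosen by $\pi$. So, given $\pi_E$ and its rows, the rejected rows are independent, and each is a fresh row conditioned on its own inequality.

Condition on $D$, on $\pi_E$ and on all rows except the $N$ inspected in Step 2. This determines $V$ and all sets $\mathrm{Bas}^\circ$, and leaves the $z(s)$ independent. Let $u_s=V(s)-\mathcal R(s,a)$, where $a$ is the inspected action.

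If $u_s>x$, the inequality holds whenever all successors avoid $E$. This has probability at least $1/2$, even when the most probable successor is prescribed outside $E$. Hence, when $u_s>x$,
$$\Pr(z(s)=z)\le2/n\ \text{ for all }z,\qquad\Pr(z(s)=z)\ge1/(2n)\ \text{ for }z\notin E .$$

If $V(y)\ge L^{-a_i}$, then $V\ge xL^8$ on $\mathrm{Bas}^\circ(y,w_i)$. The most probable successor has probability at least $1/B$, so $z(s)$ can lie in this basin only if $u_s\ge\gamma xL^8/B$. By (6), the mean count is then at most $C/L$ times the threshold.

If at least half of the basin avoids $E$, then (6) makes the mean count at least twice the threshold.

For usable $y$, the threshold is at least $(N/k)\delta^2L^{-(a_2+8)\theta-3}/8$. This exceeds $L^2$ for large $\beta$. Chernoff's bound and a union bound over $y$ conclude. ∎

### B.3 Few States Far from the Goals Pass

Two states are *$h$-related* if some state has paths of length at most $h$, possibly empty, to both. By (3), a state is $h$-related to at most $CL(AB)^{2h}$ states.

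**Lemma 7.** *There are a constant $C_i$ and an integer $h_i\le C_i\log L$, which depend on $a_i$ but not on the constants chosen after it, with the following property. W.h.p. at most $L^{C_i}(1+k\delta)$ states pass test $i$ without being $h_i$-related to a goal.*

We call these states *$i$-exceptional*, and we take $1\le h_1\le h_2$.

*Proof.* Put $w=x/(3H^2)$ and $E'=E\setminus\mathrm{Bas}(G,w)$. Apply Lemma 3 to $G$. Its last term exceeds $x/3$ on $E'$. By (2) and Lemma 4, the $\theta$-norm of this term is at most
$$CL^5\sum_{v>w/2}v\,(L+k^2v^{-2\theta}/n)^{1/\theta}\le CL^6\big(1+(k\delta)^{1/\theta}\big).$$
Therefore $|E'|\le CL^{6\theta}x^{-\theta}(1+k\delta)$.

Let $T$ be any set of $t$ states, $1\le t\le k$, which pass test $i$ and are $h$-related neither to each other nor to a goal. For each state $s$, let $X_s$ consist of all $y\in T$ with $s\in\mathrm{Bas}(y,w)$, together with one goal having this property if there is one. By Lemma 6,
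$$\frac{t\,w_i^{-\theta}}{2L}\le\sum_{y\in T}|\mathrm{Bas}(y,w)\cap E|\le|E'|+\sum_s(|X_s|-1)_+ .\tag{7}$$

Take a tree of heaviest paths from $s$ to $X_s$. A *fork* is a vertex with at least two children, or a vertex of $X_s$ with a child. The tree has at least $(|X_s|-1)/(AB)$ forks.

From a fork $z$, two diverging paths, one of which may be empty, lead to distinct elements of $X_s$. Let the smaller of their weights lie in $[v,2v)$, with $v$ dyadic. The two targets are not $h$-related, so $w/2<v\le\gamma^h$. Moreover, $z\in\mathrm{Mer}(G\cup T,v)$ and $s\in\mathrm{Bas}(z,w/(2v))$. Counting the couples $(s,z)$ with (1) and (2) gives
$$\sum_s(|X_s|-1)_+\le C\sum_{w/2<v\le\gamma^h}\Big(tL+\frac{k^2L^2}{nv^{2\theta}}\Big)L\Big(\frac vw\Big)^\theta\le Cx^{-\theta}\big(tL^2\gamma^{h\theta}+L^3k\delta\big).$$

The left side of (7) equals $\frac12tx^{-\theta}L^{-(a_i+8)\theta-1}$. Choose $h=h_i=O(\log L)$ so that the term containing $\gamma^{h\theta}$ is at most half of it. Then $t\le L^{O(1)}(1+k\delta)$, with an exponent depending only on $a_i$. For large $\alpha$ and $\kappa$ this is less than $k/2$, so no such set can have more than $k$ elements either.

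Take for $T$ a maximal set of pairwise unrelated exceptional states. Every exceptional state is related to an element of $T$, so there are at most $CL(AB)^{2h_i}t$ of them. ∎

### B.4 Proof of Th. 2(a)

The *strength* of a path into a goal $g$ is its weight times $\max_a\mathcal R(g,a)$. It is a lower bound on the value of the initial state of the path.

Call $g$ *strong* if all edges into $g$ have strength at least $L^{-a_1}$. Call $g$ *regular* if both of the following hold:

- all paths of length at most $h_1$ into $g$ have strength at least $L^{-a_2}$;
- the undirected ball of radius $4h_2+2$ around $g$ is a tree containing no other goal.

Both $\mathbb Ep_1^{-1/2}$ and $\mathbb E(\max_a\mathcal R(g,a))^{-1/2}$ are finite. By Markov's inequality and a union bound over paths, a goal fails to be strong with probability at most $CL^{-a_1/2}$. In the same way, it fails to be regular with probability at most $C^{h_1}L^{-a_2/2}+C^{h_2}\rho$. The last term counts short undirected paths which end at another goal or close a cycle.

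**Claim.** *Let $g$ be regular and $h\le h_2$. Let $y$ have distinct predecessors $y_1,y_2$, where $y_1$ is $h$-related to $g$ and $y_2$ is $h$-related to some goal. Then $y$ has a path of length at most $h$ to $g$.*

All the states involved lie in the ball around $g$, so the second goal is $g$. Let $z_j$ have paths of length at most $h$ to $y_j$ and to $g$. The path from $z_j$ to $y_j$ avoids $y$, as the ball has no cycle. So $z_1$ and $z_2$ lie in different components of the tree with $y$ removed. One of their paths to $g$ must pass through $y$, which proves the claim.

*False positives.* Let $y\in\hat G$. Suppose that no predecessor of $y$ is 1-exceptional or $h_1$-related to an irregular goal. By the claim, $y$ has a path of length at most $h_1$ to a regular goal $g$.

If $y\ne g$, let $y'$ be the next state on this path. As $y$ is visible, $y'$ has two usable predecessors. They reach $g$ within $h_1$ steps, so their values are at least $L^{-a_2}$. By Lemma 6, $y'$ is 2-marked, which contradicts $y\in\hat G$. Hence $y\in G\cap\mathrm{Vis}$.

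*False negatives.* Let $g\in G\cap\mathrm{Vis}$ be strong and regular. Suppose that it shares no successor with a 2-exceptional state. By Lemma 6, $g$ is 1-marked. If a successor of $g$ were 2-marked, the claim would give a path from it back to $g$, and so a cycle in the ball. Hence $g\in\hat G$.

*Counting.* By (3), Lemma 7 and Markov's inequality, the number of states not covered by these two arguments is w.h.p. at most
$$kL^{1-a_1/2}+kL^2(AB)^{2h_1}\big(C^{h_1}L^{-a_2/2}+C^{h_2}\rho\big)+CL(L^{C_1}+L^{C_2})(1+k\delta).$$
Choose $a_1$, which fixes $h_1$. Then choose $a_2$, which fixes $h_2$. Then choose $\alpha$, $\beta$ and $\kappa$. In this order, each term can be made $o(k/L^b)$. ∎

### B.5 Proof of Th. 2(b)

Let $d$ be the discounted state occupancy of a policy from the uniform distribution. Its total mass is $H$. On the event of Lemma 4, for every policy, any $m$ states have occupancy at most
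$$\Phi_m=CL^5(m/n)^{1/\theta}.$$

**Lemma 8.** *Fix such a $d$. Let $\xi_s\in[0,1]$ be independent, and let $S=\sum_sd(s)\xi_s$. With probability at least $1-2e^{-m}$,*
$$|S-\mathbb ES|\le2\Phi_m+\sqrt{2\Phi_m\mathbb ES}.$$

*Proof.* The $m$ states of largest occupancy contribute a deviation of at most $\Phi_m$. The others have $d(s)\le\Phi_m/m$, so their sum has variance at most $\Phi_m\mathbb ES/m$. Apply Bernstein's inequality. ∎

Condition on $P,\tilde P,D,G$, and put $G^\circ=G\cap\mathrm{Vis}$. The rewards on $G$ are still i.i.d. Let $m=\lceil4kL^{1-b}\rceil$. Since $b>5\theta+1$, we have $\Phi_m=o(\rho^{1/\theta})$.

At most $e^{m/2}$ sets $T$ differ from $G^\circ$ in at most $k/L^b$ states. For each of them, the occupancy $d_T$ of the optimal policy for $(\tilde P,\chi_T)$ satisfies
$$d_T(G)\ge J^*_{\tilde P}(\chi_T)-\Phi_m\ge J^*_{\tilde P}(\chi_{G^\circ})-2\Phi_m .$$
The true performance of this policy has conditional mean $\mu\,d_T(G)$, which is $O(\rho^{1/\theta})$ by (4). By Lemma 8, w.h.p. all these performances are within $o(\rho^{1/\theta})$ of their means. By part (a), $\hat G$ is w.h.p. one of these sets. This proves the first inequality.

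Now take $w=(\rho/\delta_0)^{1/\theta}$ for a small constant $\delta_0$. By (F2) and Lemma 5(b), the union of the $w$-basins of $G^\circ$ in $\tilde P$ has expected size at least $n(\epsilon\nu\delta_0/2-C\delta_0^2)\ge cn$. So $\mathbb EJ^*_{\tilde P}(\chi_{G^\circ})\ge c\rho^{1/\theta}$.

By (4), an event of probability $o(1)$ contributes only $o(\rho^{1/\theta})$ to this expectation. Hence $\mathbb EJ_{\tilde P}(\hat\pi,\mathcal R)\ge c\rho^{1/\theta}$. With the upper bound of Th. 1, this proves Th. 2(b). The case $\tilde P=P$ gives the lower bound of Th. 1. ∎

## Appendix C: Proofs of Th. 3 and Th. 5

**Proof of Th. 3(a).** Given $P$ and its internal randomness, the algorithm has at most $A^N$ possible outputs. Apply Lemma 8 to each of them, with $\xi_s=\sum_a\pi(a|s)\mathcal R(s,a)$ and $m=\lceil N\log A+2L\rceil$. Here $\mathbb ES\le H\rho$. So with probability $1-O(1/n)$, every possible output has performance at most $C(\rho+\Phi_m)$. Finally, $\Phi_m\le CL^6(N/n)^{1/\theta}$. ∎

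The other two bounds need to average a value over random transitions, although a trajectory may use a row several times. Let $Q$ be the set of states on directed cycles of length at most $h_0=\lceil3\log L/\log(1/\gamma)\rceil$. Then $\mathbb E|Q|\le\sum_{t\le h_0}(AB)^t\le L^C$.

Fix the graph, a set $\Sigma\supset Q$ and a function $f:\Sigma\to[0,H]$. For a transition matrix $K$ supported on the graph, let $\Psi_K(s)$ be the expected discounted value of $f$ at the first visit to $\Sigma$, starting from $s$.

**Lemma 9.** *If the rows of $K$ outside $\Sigma$ are independent and $\bar K=\mathbb EK$, then $\mathbb E\Psi_K\le2\Psi_{\bar K}+1/n$.*

*Proof.* We use loop erasure [7]. A walk stopped on $\Sigma$ decomposes uniquely into a self-avoiding path $s_0,\dots,s_t$ and a closed walk at each $s_i$, $i<t$. Since $s_i\notin Q$, the closed walks at $s_i$ have total discounted probability at most $1+\sum_{j>h_0}\gamma^j\le1+HL^{-3}$. Thus
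$$\Psi_K(s)\le\sum_{s_0,\dots,s_t}f(s_t)\prod_{i<t}\gamma(1+HL^{-3})K(s_i,s_{i+1}),$$
where the sum is over self-avoiding paths from $s$ stopped on $\Sigma$.

Each product uses distinct rows, so taking expectations replaces $K$ by $\bar K$. For large $n$, the terms with $t\le L^2$ sum to at most $2\Psi_{\bar K}(s)$. The others sum to at most $H\sum_{t>L^2}(\gamma(1+HL^{-3}))^t\le1/n$. ∎

**Proof of Th. 3(b).** Draw the MDP, the expert and the sequence of demonstrated states, and let $D$ be the set of these states. Then rename the actions at each state by an independent uniform permutation. This leaves the law of the experiment unchanged, and the data depend only on the permutations at $D$.

Condition on everything except the permutations outside $D$. The output $\pi_C$ is then fixed. The rows of its transition matrix $K$ outside $D$ are independent, and their means are those of the random policy.

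Take $\Sigma=D\cup G\cup Q$ and $f=V$. No reward is earned before reaching $\Sigma$, so the value function of $\pi_C$ is at most $\Psi_K$. By Lemma 4 with $q=1$, the random policy gives each state an occupancy of at most $CL^5/n$, except with probability $O(1/n)$. Lemma 9 then gives
$$\mathbb EJ_P(\pi_C,\mathcal R)\le\frac{CL^5}{n}\,\mathbb E\sum_{y\in\Sigma}V(y)+\frac Cn .$$
The states of $G\cup Q$ contribute $O(k)$ to the expectation. By Hölder's inequality and Lemma 4, those of $D$ contribute at most $N^{1-1/\theta}\,\mathbb E\|V\|_\theta\le CL^5N^{1-1/\theta}k^{1/\theta}$. ∎

**Proof of Th. 5.** The perturbation is genuine and $\theta>1$. By the strict Jensen inequality,
$$A\sum_j\mathbb E(\gamma\bar p_j)^\theta<A\sum_j\mathbb E(\gamma\tilde p_j)^\theta=1 .$$
So $\bar\theta<\theta$.

Let $\bar P$ be the dynamics with probabilities $\bar p$. Given $P$, $\mathcal R$ and $\pi$, the transition matrix of $\pi$ in $\tilde P$ has independent rows. Its mean is the transition matrix of $\pi$ in $\bar P$. Lemma 9, with $\Sigma=G\cup Q$ and $f=H$, yields
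$$\mathbb EJ_{\tilde P}(\pi,\mathcal R)\le2H\,\mathbb E\big[J^*_{\bar P}(\chi_G)+J^*_{\bar P}(\chi_Q)\big]+1/n .$$
By (4) with $q=\bar\theta$, the first expectation is $O(\rho^{1/\bar\theta})$. By Lemma 4 and Jensen's inequality, the second is at most $L^Cn^{-1/\bar\theta}\le\rho^{1/\bar\theta}$. Since $\tilde P$ is a Garnet, Th. 1 bounds the denominator from below. ∎

## Appendix D: Proof of Th. 4

Write $J_P(\pi,\mathcal R)=\sum_t\gamma^t\langle d_t^\pi,\mathcal R\rangle$, where $d_t^\pi$ is the distribution at time $t$ of the state or of the state-action couple, according to the reward model. At most $A(AB)^t$ couples are reachable from a state at time $t$. The bound on the maximum of Gaussian variables gives
$$\mathbb E\sup_\pi|\langle d_t^\pi,\mathcal R\rangle|\le C\sqrt{t+1}.$$
This proves $\mathbb EJ^*_P(\mathcal R)\le C$, and allows limits to be taken term by term.

(a) Let $m_A>0$ be the expected maximum of $A$ independent standard normal variables. For state-action rewards, let $\pi$ choose the action of largest reward. For state rewards, let $\pi$ choose the action whose successors have the largest total reward. Neither rule uses the transition probabilities.

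For fixed $t$, the forward neighborhood of the initial state is a tree with probability $1-o(1)$. So the expected reward at each time $t\ge1$ tends to $m_A$ in the first model and to $m_A/\sqrt B$ in the second. At time zero it is nonnegative. The same computation applies to any $\tilde P$.

(b) Let $N_t(y)$ be the number of walks of length $t$ ending at $y$. For every policy, $\|d_t^\pi\|_2^2\le n^{-2}\sum_yN_t(y)^2$. By Lemma 1 with constant weights, the right side has expectation at most $C_t/n$, for a constant $C_t$.

Given $P$ and the algorithm's randomness, there are at most $A^N$ possible outputs. For each of them, $\langle d_t^\pi,\mathcal R\rangle$ is a centered Gaussian variable of variance $\|d_t^\pi\|_2^2$. Their maximum therefore has expectation at most $\sqrt{2C_tN\log A/n}$, which tends to zero for each $t$ when $N=o(n)$. ∎
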